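# The Price of Conditional Independence in Posterior Sampling under Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In posterior sampling reinforcement learning (PSRL), the data influence the policy only through a sampled model. Wang, Chen and Murphy (2023) argued that this conditional independence is harmful under approximate inference, and asked whether sublinear regret is attainable and how the ensemble size matters. We determine the worst-case price of conditional independence. Take any finite class of MDPs that can be learned with average regret $K^{-\kappa}$ over $K$ episodes, where $\kappa\le 1/2$. Suppose each policy may depend only on the episode index and on $N$ samples from a distribution within KL divergence $\varepsilon$ of the posterior. Up to factors polynomial in $\log K$ and the log-size of the class, the best worst-case average regret is

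$$K^{-\kappa}+(\varepsilon/K)^{\kappa_N},\qquad \frac1{\kappa_N}=\frac1\kappa+\frac1N .$$

Constant inference error therefore never prevents learning, but it turns regret $\sqrt K$ into $K^{(N+1)/(2N+1)}$. One sample gives $K^{2/3}$, no fixed ensemble size recovers $\sqrt K$, and $\log K$ samples do. Under bounded coverability the price disappears, and one sample gives regret of order $\sqrt{(1+\varepsilon)K}$.

## 1. Introduction

PSRL (Strens, 2000; Osband et al., 2013) draws an MDP from the posterior and executes its optimal policy. With exact inference it is now known to be minimax optimal for tabular problems, up to logarithmic and lower-order terms (Goo & Hong, 2026). For large models, however, the posterior $p(M|\mathcal D)$ must be replaced by an approximation $q(M|\mathcal D)$. An arbitrarily small constant error can then cause linear regret, even with two arms (Phan et al., 2019).

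Wang et al. (2023) located part of the problem in the step from model to policy. Their work distinguishes three ways of taking this step:

- the Dirac rule $\delta(\pi|M)$ of standard PSRL;
- a randomized rule $q(\pi|M)$, under which policy and data are still independent given the model;
- a rule $q(\pi|M,\mathcal D)$, which removes this independence.

They advocated the third, on the evidence of experiments and of inequalities between KL divergences. Their regret bound contains a term of order $K\sqrt\varepsilon$, and they left open both sublinear regret and the role of the ensemble size.

We ask how much the choice of factorization is worth in regret. To include ensembles, we allow the second rule to use $N$ sampled models. For constant $\varepsilon>0$ and classes learnable with $\sqrt K$ regret, the worst-case answer is as follows, with polylogarithmic factors suppressed.

| Factorization | General classes | Bounded coverability |
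|---|---|---|
| $\delta(\pi\mid M)$ | $K$ (Phan et al., 2019) | $K$ (Phan et al., 2019) |
| $q(\pi\mid M)$ | $K^{2/3}$ (Theorems 1, 2) | $\sqrt K$ (Theorem 3) |
| $q(\pi\mid M^1,\dots,M^N)$ | $K^{(N+1)/(2N+1)}$ (Theorems 1, 2) | $\sqrt K$ (Theorem 3) |
| $q(\pi\mid M,\mathcal D)$ | $\sqrt K$ | $\sqrt K$ |

The last row is immediate, since a rule that sees the data can run any learner. Our contributions are:

1. We prove a lower bound for every conditionally independent agent, including agents that know the prior and the inference method. This gives a polynomial regret separation in favor of the factorization of Wang et al. (Section 2).
2. We construct an agent that matches the bound for every learnable class, prior, ensemble size and inference error. Its regret is sublinear even for errors as large as $K^{0.99}$ (Sections 3 and 4).
3. We show that the separation vanishes under exact inference and under bounded coverability (Section 4).

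## 2. Preliminary and Backgrounds

**Notation.** Let $\mathcal M$ be a finite class of horizon-$H$ MDPs with a common initial distribution and returns in $[0,1]$. Appendix A.1 treats infinite classes. States, actions and reward values range over finite sets, whose sizes do not enter the theorems. Let $\Pi$ be the set of deterministic policies. We write $P_M^\pi$ for the law of a trajectory $o$, rewards included, and $R_M(\pi)$ for the expected return. Put $R_M^\star=\max_\pi R_M(\pi)$, and call $g_M(\pi)=R_M^\star-R_M(\pi)$ the *gap*. Both $R_M$ and $g_M$ extend linearly to distributions $\mu$ on $\Pi$. Define the Hellinger pseudometric

$$d_\mu(M,M')^2=\mathbb E_{\pi\sim\mu}\sum_o\Big(\sqrt{P_M^\pi(o)}-\sqrt{P_{M'}^\pi(o)}\Big)^2,$$

written $d_\pi$ for a point mass. Hellinger distance dominates total variation, so

$$|R_M(\mu)-R_{M'}(\mu)|\le d_\mu(M,M').\tag{1}$$

The true MDP $M^\star$ is drawn from a prior $p$, and $\mathrm{BayesianRegret}=\mathbb E\sum_{k=1}^K g_{M^\star}(\pi_k)$. Throughout, $K\ge4$ and $\Lambda=\log(K|\mathcal M|)$, and $O(\cdot)$ hides only universal constants.

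**Assumption 1 (learnability).** *There are $C\ge1$ and $\kappa\in(0,1/2]$ such that, for each $T\le K$, some learner with full access to the data has expected regret at most $CT^{1-\kappa}$ over $T$ episodes on every $M\in\mathcal M$.*

**Approximate inference.** Let $p_k$ be the posterior before episode $k$. An inference method produces a distribution $q_k$ from the past and its own randomness. It is *$\varepsilon$-accurate* if $\mathbf d_{\rm KL}(q_k\|p_k)\le\varepsilon$ almost surely for all $k$. This divergence is the one minimized by variational inference.

**Conditionally independent agents.** An *$N$-sample conditionally independent (CI) agent* is a sequence of kernels $Q_1,\dots,Q_K$ fixed in advance. In episode $k$ it draws $M^1,\dots,M^N$ independently from $q_k$ and executes

$$\pi_k\sim Q_k(\cdot\,|\,M^1,\dots,M^N).$$

It sees no trajectories, earlier samples or earlier policies. Standard PSRL is a CI agent. So are forced exploration, planning in the average of the samples, and planning in the most optimistic sample. Set $\kappa_N=N\kappa/(N+\kappa)$.

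**Theorem 1 (lower bound).** *Let $K\ge4$, $N\ge1$, $\kappa\in(0,1/2]$ and $\varepsilon\in[0,K]$. There exist a class of $K^2+1$ MDPs with $H=2$ satisfying Assumption 1 with $C=1$, a prior, and an $\varepsilon$-accurate inference method, such that every $N$-sample CI agent has*

$$\mathrm{BayesianRegret}\ \ge\ \frac{cK}{\sqrt{\log K}}\Big[K^{-\kappa}+(\varepsilon/K)^{\kappa_N}\Big],$$

*where $c>0$ is universal.*

The proof in Appendix B.1 uses the following construction.

> **EXAMPLE 1. A HINT THAT WAS NEVER OBSERVED.**
>
> The initial state has actions $0,1,\dots,m$, where $m=K^2$. The second step carries no reward. Fix $\theta\le1/4$ and put $\Delta=\theta^\kappa/2$.
>
> In $M_0$, action $0$ pays $1/2$, all other actions pay $0$, and the next state is blank. The model $M_i$, for $i\ge1$, differs in two ways: action $i$ pays $1/2+\Delta$, and action $0$ leads with probability $\theta$ to a hint state labeled $i$. The prior gives $M_0$ mass $1/2$ and each other model mass $1/(2m)$.
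>
> A learner that sees the data plays $0$ until a hint appears and then follows it. Its regret is at most $\Delta\min(T,1/\theta)\le T^{1-\kappa}$.
>
> When no hint has appeared, the evidence against $M_i$ is only about $\theta K$ nats. An $\varepsilon$-accurate method may therefore give $M_i$ probability about $\varepsilon/(\theta K)$. A CI agent whose samples all equal $M_i$ cannot check whether the hint was real. Following such samples costs about $(\varepsilon/(\theta K))^N$ per episode, and ignoring them costs about $\theta^\kappa$. The two costs balance at $(\varepsilon/K)^{\kappa_N}$.

The next section shows that no learnable class is substantially worse than this example.

## 3. Method

A CI agent has no memory, so it must recover from its current samples what it has already tried and learned. We first reduce learning to a short sequence of queries. We then make the answers to these queries stable under model error. Finally, we use agreement among the samples to decide how many answers to trust.

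### 3.1. Learning with a short query tree

Put

$$\beta=\lceil\log(2|\mathcal M|)\rceil,\qquad L_0=\lfloor\log_4K\rfloor,\qquad J=4\beta L_0^2 .$$

There are $J$ *stages*, and stage $j$ has *level* $\ell(j)=\lceil j/(4\beta L_0)\rceil$. Level $\ell$ has resolution and target gap

$$r_\ell=2^{-\ell}/120,\qquad \gamma_\ell=8C\,4^{-\kappa\ell}.$$

A *node* at stage $j$ is a sequence of answers $v=(a_1,\dots,a_{j-1})\in\mathcal M^{j-1}$. Its ancestor at stage $i$ is $v_i=(a_1,\dots,a_{i-1})$. Each node carries a distribution $\mu_v$ on $\Pi$, its *query*. The node $v$ is *valid for $M$* if

$$d_{\mu_{v_i}}(a_i,M)\le r_{\ell(i)}\quad\text{for all }i<j .$$

Lemma 2 constructs queries such that

$$g_M(\mu_v)\le3\gamma_{\ell(j)}\quad\text{whenever $v$ is at stage $j$ and valid for }M.\tag{2}$$

### 3.2. Reading the tree from a sampled model

Two nearly identical samples could follow different branches of the tree. The data collected along one branch need not say anything about the other. To prevent this, we let each sample propose a short list of branches. Put

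$$z=2\beta+1+\log J,\qquad \eta=\frac1{8J^2},\qquad \tilde d_v=\frac{z\,d_{\mu_v}}{r_{\ell(j)}}\quad\text{for $v$ at stage $j$}.$$

Fix offsets $Z_{v,a}\ge0$. Under a model $M$, the *score* of answer $a$ at node $v$ is $\tilde d_v(a,M)-Z_{v,a}$. Its *slack* is its score minus the smallest score at $v$. Let $\mathcal L_j(M,s)$ be the set of stage-$j$ nodes all of whose answers have slack at most $s$ under $M$.

Lemma 3 provides one choice of offsets such that, for all $M$, all $j$ and all $s\in[0,1/(2J)]$,

$$1\le|\mathcal L_j(M,s)|\le2\beta,\quad\text{and every node of $\mathcal L_j(M,s)$ is valid for }M.\tag{3}$$

We use the margins $s_j=(4(J-j)+2)\eta$. Because they shrink with $j$, an accurate sample proposes a node only if every accurate sample would have proposed its ancestors.

### 3.3. Sampling policies

Let $\Gamma=4\beta(120z/\eta)^2$. The parameter $x\ge1$ below sets how much evidence each phase collects.

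> **Algorithm 1.** Consensus posterior sampling
>
> **Require:** $N$ and $x$. Set $n=\lceil\Gamma x\rceil$, and let $L$ be the largest integer with $Jn4^L\le K$. If $L<1$, play a fixed policy.
>
> For each stage $j$ with $\ell(j)\le L$, in order, run *phase* $j$ for $n2^{L+\ell(j)}$ episodes. Extend the last phase to episode $K$. In episode $k$ of phase $j$:
>
> 1. Draw $M^1,\dots,M^N$ from $q_k$.
> 2. For each $i\le j$, form $\mathcal I_i=\mathcal L_i(M^1,s_i)\cap\dots\cap\mathcal L_i(M^N,s_i)$.
> 3. Take the largest $i\le j$ with $\mathcal I_i\neq\emptyset$. The set $\mathcal I_1$ always contains the root.
> 4. Draw $v$ uniformly from $\mathcal I_i$ and execute $\pi_k\sim\mu_v$.

The tree, offsets and schedule are fixed in advance, so this is a CI agent. It depends on neither the prior nor the inference method.

## 4. Regret Guarantees

### 4.1. General model classes

**Theorem 2 (upper bound).** *Suppose Assumption 1 holds, and let $N\ge1$ and $\varepsilon\ge0$. There is an $N$-sample CI agent such that, for every prior and every $\varepsilon$-accurate inference method,*

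$$\mathrm{BayesianRegret}\ \le\ O(C\Lambda^{10})\,K\Big[K^{-\kappa}+(\varepsilon/K)^{\kappa_N}\Big].$$

Theorems 1 and 2 match jointly in $K$, $N$, $\varepsilon$ and $\kappa$, up to a power of $\Lambda$. We spell out three consequences for $\kappa=1/2$, suppressing that factor.

**Effect of $N$.** At constant error, the optimal regret exponents for $N=1,2,3,\dots$ are $2/3,\,3/5,\,4/7,\dots$. An ensemble of $\lceil\log K\rceil$ samples gives regret $\sqrt{(1+\varepsilon)K}$.

**How accurate must inference be?** With $N$ samples, $\sqrt K$ regret can be guaranteed exactly when $\varepsilon\lesssim K^{-1/(2N)}$. Sublinear regret needs only $\varepsilon\le K^{1-c}$ for some $c>0$.

**Does the loss come from the factorization or from the inference error?** It takes both. At $\varepsilon=0$, a single sample attains the unrestricted rate.

### 4.2. Classes with bounded coverability

Let $\rho_h^{M,\pi}(\xi)$ be the probability of visiting the state-action pair $\xi$ at step $h$. The coverability of the class (Xie et al., 2023) is

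$$C_{\rm cov}=\max_{M\in\mathcal M,\ h\le H}\ \sum_\xi\max_\pi\rho_h^{M,\pi}(\xi).$$

It is at most $|\mathcal S||\mathcal A|$ for tabular MDPs. For low-rank MDPs it is at most the rank times $|\mathcal A|$, even when the features are unknown.

**Theorem 3.** *For every finite class and every $\varepsilon\ge0$, there is a one-sample CI agent such that, for every prior and every $\varepsilon$-accurate inference method,*

$$\mathrm{BayesianRegret}\le O(HC_{\rm cov}\Lambda^{11})\sqrt{(1+\varepsilon)K}.$$

For these classes, replacing $\delta(\pi|M)$ by a randomized rule is enough to bring the regret from linear to $\sqrt K$.

## 5. Related Works

**Posterior sampling with inference error.** The closest works are Wang et al. (2023), whose factorizations we compare, and Phan et al. (2019). The latter show that forced exploration gives $o(K)$ regret under constant reverse KL error in finite-armed bandits, without a rate. Huang et al. (2023) obtain optimal regret for a Bayesian UCB method in bandits when two different $\alpha$-divergences are bounded. Qin et al. (2022) and Jorge et al. (2024), like Wang et al., pay order $\sqrt\varepsilon$ per round, so their bounds need vanishing error. We know of no earlier characterization of the regret of CI agents.

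**Decision making from estimation oracles.** Estimation-to-Decisions (Foster et al., 2021) maps a model estimate to a policy distribution, with regret controlled by online estimation error. Amortila et al. (2024) apply this approach under coverability. Foster et al. (2024) show that offline estimates suffice for general decision making when the learner retains past estimates and decisions. They also show that memoryless conversion from offline to online estimation is impossible. Qian et al. (2024) and Hu et al. (2026) obtain $\sqrt K$ regret for tabular models from offline estimates, which they store and combine across layers. Our agent stores nothing, and its samples are wrong with a probability that decays only polynomially in the evidence.

**Techniques.** Lemma 1 is a form of the constrained decision-estimation lower bound (Foster et al., 2023), proved by a stopping argument in the style of Glasgow & Rakhlin (2023). Lemma 2 combines halving (Littlestone, 1988) with the metric median of Nemirovski & Yudin (1983). The offsets adapt noisy maximization (Dwork & Roth, 2014) and are related to replicable and list-replicable learning (Impagliazzo et al., 2022; Zhang et al., 2025). The agreement rule resembles Lepski's (1990) method. Lemma 4 is a standard likelihood argument (cf. Zhang, 2006), and Lemma 5 adapts the potential argument of Xie et al. (2023).

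## 6. Summary and Future Works

Under constant KL error, conditional independence given $N$ samples adds exactly $1/N$ to the reciprocal of the learning exponent in the worst case. This supports the proposal of Wang et al. to give the policy direct access to the data. Theorem 3 identifies a broad family of problems in which that access is not needed for the $\sqrt K$ rate.

Two natural next steps are to find an efficiently computable kernel for Theorem 3, and to characterize the price of conditional independence for each individual class.

## A. Extended Discussions

### A.1. Infinite classes

Let $\mathcal M$ be arbitrary. Suppose there is a measurable map $M\mapsto[M]$ onto a finite class $\mathcal M_0$ with $P_M^\pi(o)\le(1+K^{-2})P^\pi_{[M]}(o)$ for all $\pi$ and $o$. Then Theorems 2 and 3 hold with $\Lambda$ and $C_{\rm cov}$ computed for $\mathcal M_0$. This covers tabular MDPs with rewards in $[0,1/H]$ under any prior: round the local probabilities up to a fine grid and renormalize.

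**Proof.** The laws $P_M^\pi$ and $P_{[M]}^\pi$ are within $K^{-2}$ in total variation. Hence gaps change by at most $2K^{-2}$, and Assumption 1 passes to $\mathcal M_0$ with constant $C+2$. Run the agent for $\mathcal M_0$ on the rounded samples. Rounding does not increase KL divergence. The analyses in B.2 and B.3 are pathwise on the event of Lemma 4(b), so it suffices to establish that event for the rounded posterior, with $c=[M^\star]$ in place of $M^\star$.

Let $\overline{\rm Lik}_k$ be the likelihood averaged over the prior conditioned on the cell of $c$. Each of the following holds with probability at least $1-1/K$.

- For all $k$ and $a\in\mathcal M_0$, ${\rm Lik}_k(a)e^{D_k(a)}\le e^{2/K+2\Lambda}{\rm Lik}_k(c)$. This is the proof of Lemma 4(a), with an extra factor $1+K^{-2}$ in each conditional expectation.
- For all $k$, ${\rm Lik}_k(c)\le K\,\overline{\rm Lik}_k$. This is Ville's inequality, conditionally on the cell.
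- The cell of $c$ has prior mass at least $e^{-\Lambda}$.

Since ${\rm Lik}_k(M)\le e^{1/K}{\rm Lik}_k([M])$, Bayes' rule gives $\mathbb E_{M\sim p_k}e^{D_k([M])}\le Ke^{3/K+3\Lambda}\le e^{5\Lambda}$. □

### A.2. Limitations of our approach

The upper bounds are information-theoretic. The agent knows $\mathcal M$, $K$ and a bound on $\varepsilon$, and it is not computationally efficient. The powers of $\Lambda$ are large and have not been optimized. The lower bound is a worst case over classes and inference methods. Our ensembles consist of fresh independent draws, so we do not analyze persistent deep ensembles or the particular data-mixing rule of Wang et al.

## B. Theoretical Analysis

Let $\bar\mu_k$ be the conditional law of $\pi_k$ given the past and $q_k$, and define

$$D_k(M)=\sum_{t<k}d_{\bar\mu_t}(M,M^\star)^2 .$$

Then $\mathrm{BayesianRegret}=\mathbb E\sum_kg_{M^\star}(\bar\mu_k)$. We use the Donsker–Varadhan inequality $\mathbb E_qf\le\mathbf d_{\rm KL}(q\|p)+\log\mathbb E_pe^f$.

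### B.1. Proof of Theorem 1

Use Example 1, and put $y=(\varepsilon/K)^{N/(N+\kappa)}\le1$, so that $y^\kappa=(\varepsilon/K)^{\kappa_N}$.

**Case 1: $Ky\ge2\log(2m)$.** Take $\theta=y/4$ and $\phi=\varepsilon/(Ky)=y^{\kappa/N}\le1$. Then $y^\kappa/4\le\Delta\le\phi^N/2$.

In each episode the inference method draws $I$ uniformly from $\{1,\dots,m\}$. If the data are consistent with $M_0$ and action $I$ is untried, it outputs

$$q_k=(1-\phi)p_k+\phi\,\delta_{M_I}.$$

Otherwise it outputs $p_k$. In the first situation $M_I$ has likelihood at least $(1-\theta)^K\ge e^{-2\theta K}$, so $p_k(M_I)\ge e^{-2\theta K}/(2m)$. By convexity,

$$\mathbf d_{\rm KL}(q_k\|p_k)\le\phi\big(\log(2m)+2\theta K\big)\le\phi Ky=\varepsilon .$$

Fix a CI agent. Let $u_{k,i}$ be the probability that $Q_k(\cdot|M_i,\dots,M_i)$ plays action $i$, and put $U=\frac1m\sum_{k\le K}\sum_{i\ge1}u_{k,i}$.

Under $M_0$, at most $K$ actions are ever tried. A nonzero action is therefore played in episode $k$ with probability at least $\phi^N(\sum_iu_{k,i}-K)/m$. Each such play costs $1/2$, so the expected regret is at least $\frac12\phi^N(U-1)_+\ge\Delta(U-1)$.

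Under $M_i$, one play of action $i$ identifies the model, and all later samples equal $M_i$. Action $i$ is thus played at most $1+\sum_ku_{k,i}$ times in expectation. Averaged over $i$, the expected regret is at least $\Delta(K-1-U)$.

Averaging these two bounds gives

$$\mathrm{BayesianRegret}\ge\Delta(K-2)/2\ge Ky^\kappa/16 .$$

Since $y^\kappa\ge K^{-\kappa}$ in this case, the claim follows.

**Case 2: $Ky<2\log(2m)$.** Take $\theta=1/(2K)$ and exact inference. Couple the runs under $M_0$ and $M_i$ until a hint appears or action $i$ is played. A hint appears with probability at most $1/2$. For uniform $i$, the run under $M_0$ tries $i$ with probability at most $K/m\le1/4$. With probability at least $1/4$, the optimal action is therefore never played, and

$$\mathrm{BayesianRegret}\ge\Delta K/8\ge K^{1-\kappa}/23 .$$

Since $y^\kappa\le\sqrt{2\log(2m)}\,K^{-\kappa}$ in this case, the claim follows. □

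### B.2. Proof of Theorem 2

Put $\varepsilon'=\varepsilon+1/K$. We first analyze Algorithm 1 for any $x\ge\max(12\Lambda,4N\varepsilon')$, assuming $L\ge1$. Define

$$\psi=\frac{2\varepsilon'}x\le\frac1{2N},\qquad\omega_j=2^{L-\ell(j)}\ge1 .$$

Let $j(k)$ be the phase of episode $k$. Since $4^\kappa\le2$, we have $\gamma_{\ell(j)}\le\gamma_L\omega_j$. Each phase contributes $n4^L$ to $\sum_k\omega_{j(k)}$, and the extension of the last phase contributes at most $K$. Hence

$$\sum_{k\le K}\omega_{j(k)}\le2K.\tag{4}$$

We work on the event of Lemma 4(b). Its complement contributes at most $3$ to the regret.

**Step 1: accurate samples produce overlapping lists.** Define

$$\mathcal C_j=\mathcal L_j(M^\star,s_j-2\eta),\qquad\mathcal U_j=\mathcal L_j(M^\star,s_j+2\eta).$$

Both margins lie in $[0,1/(2J)]$. By (3), $\mathcal C_j$ is nonempty and every node of $\mathcal U_j$ is valid for $M^\star$. Say that $M$ *errs at stage $i$* if $\tilde d_v(M,M^\star)>\eta$ for some $v\in\mathcal C_i$. We claim that

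$$\text{if $M$ errs at no stage before $j$, then }\ \mathcal C_j\subseteq\mathcal L_j(M,s_j)\subseteq\mathcal U_j.\tag{5}$$

At a node of $\mathcal C_i$ with $i<j$, the triangle inequality shows that scores under $M$ and $M^\star$ differ by at most $\eta$. Slacks there differ by at most $2\eta$. If $v\in\mathcal C_j$, then $v_i\in\mathcal C_i$ for all $i<j$, which gives the first inclusion.

For the second, let $v\in\mathcal L_j(M,s_j)$. We show by induction on $i$ that $v_i\in\mathcal L_i(M^\star,s_j+2\eta)$. This is trivial for the root. If it holds for some $i<j$, then $v_i\in\mathcal C_i$, because $s_j+2\eta\le s_i-2\eta$. The next answer therefore has slack at most $s_j+2\eta$ under $M^\star$. This proves (5).

**Step 2: samples rarely err.** Let $\phi_{k,i}=q_k(\{M:M\text{ errs at stage }i\})$. We show by induction on $k$ that

$$\sum_{i<j(k)}\omega_i\phi_{k,i}\le\psi.\tag{6}$$

The sum is empty in the first phase. In general, consider an episode $t$ of a completed phase $i<j(k)$. By (6) at time $t$, with probability at least $1-N\psi\ge1/2$ no sample errs before stage $i$. In that case (3) and (5) give $\mathcal C_i\subseteq\mathcal I_i$ and $|\mathcal I_i|\le2\beta$, and the agent draws from $\mathcal I_i$. Consequently $\bar\mu_t\ge\mu_v/(4\beta)$ for every $v\in\mathcal C_i$.

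If $M$ errs at stage $i$, phase $i$ thus contributes to $D_k(M)$ at least

$$\frac{n2^{L+\ell(i)}}{4\beta}\Big(\frac{\eta\,r_{\ell(i)}}z\Big)^2=\frac{n\omega_i}{\Gamma}\ge x\omega_i .$$

Therefore

$$W(M):=x\sum_{i<j(k)}\omega_i\mathbf 1\{M\text{ errs at stage }i\}\le D_k(M).$$

Either $W=0$ or $W\ge x$, so $e^{W/2}\le1+e^{D_k-x/2}$. Lemma 4(b) and $x\ge12\Lambda$ give $\mathbb E_{p_k}e^{W/2}\le1+1/K$. By Donsker–Varadhan, $\mathbb E_{q_k}W\le2\varepsilon'$, which is (6).

**Step 3: one accurate sample protects the ensemble.** Fix an episode $k$ of phase $j$. By (6), the probability that every sample errs before stage $j$ is at most $\psi^N$. On this event we bound the gap by $1$.

Otherwise, some sample errs at no stage before $j$. By (5), $\mathcal I_i\subseteq\mathcal U_i$ for all $i\le j$, so the selected node is valid for $M^\star$. Let $i_0<j$ be the first stage at which some sample errs, with $i_0=j$ if there is none. Then $\mathcal I_{i_0}\supseteq\mathcal C_{i_0}\ne\emptyset$, so the selected node has stage at least $i_0$. By (2), its query has gap at most $3\gamma_L\omega_{i_0}$.

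For $i<j$ we have $\Pr(i_0=i)\le N\phi_{k,i}$. Hence

$$g_{M^\star}(\bar\mu_k)\le3\gamma_L\omega_j+3\gamma_LN\psi+\psi^N .$$

Summing and using (4),

$$\mathrm{BayesianRegret}\le8\gamma_LK+K\psi^N+3.\tag{7}$$

**Step 4: tuning.** By maximality of $L$, $4^{-L}<8J\Gamma x/K$. Since $J\Gamma=O(\Lambda^{18})$ and $\kappa\le1/2$,

$$\gamma_L\le8C(8J\Gamma x/K)^\kappa=O(C\Lambda^9)(x/K)^\kappa.\tag{8}$$

If $L<1$, then $\gamma_L\ge1$, so (7) holds trivially, and (8) still holds.

The theorem is trivial if $\varepsilon'>K$, so assume $\varepsilon'\le K$. Suppose first that $N\le\lceil\log K\rceil$. Choose

$$y=(\varepsilon'/K)^{N/(N+\kappa)},\qquad x=12\Lambda+4NKy .$$

Then $x\ge4N\varepsilon'$ and $\psi^N\le(\varepsilon'/(Ky))^N=y^\kappa$. By (7) and (8), the regret is at most

$$O(C\Lambda^{10})\,K\big[K^{-\kappa}+(\varepsilon'/K)^{\kappa_N}\big].$$

For larger $N$, use only $N'=\lceil\log K\rceil$ samples. Since $\kappa-\kappa_{N'}\le1/(4\log K)$ and $\varepsilon'/K\ge K^{-2}$, we have $(\varepsilon'/K)^{\kappa_{N'}}\le\sqrt e\,(\varepsilon'/K)^{\kappa_N}$, so the same bound holds. Finally, $2\kappa_N\ge\kappa$ gives $(\varepsilon'/K)^{\kappa_N}\le(\varepsilon/K)^{\kappa_N}+K^{-\kappa}$. □

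### B.3. Proof of Theorem 3

We first verify Assumption 1. Consider the learner that retains the models whose likelihood is within a factor $e^{2\Lambda}$ of the maximum, and plays an optimal policy of the retained model with the largest $R_M^\star$. On the event of Lemma 4(a), $M^\star$ is retained and every retained model has $D_k\le4\Lambda$. By optimism and Lemma 5, Assumption 1 holds with $\kappa=1/2$ and $C=O(HC_{\rm cov}\Lambda)$.

Run Algorithm 1 with $N=1$ and $x=12\Lambda+4\varepsilon'$. By (8), $\gamma_LK$ is within the claimed bound. We may therefore assume $L\ge1$, and we again work on the event of Lemma 4(b). For the sample $M$ and executed policy $\pi$ in episode $k$ of phase $j$, write

$$g_{M^\star}(\pi)=(R^\star_{M^\star}-R^\star_M)+g_M(\pi)+\big(R_M(\pi)-R_{M^\star}(\pi)\big).$$

For the first term, let $i_0<j$ be the first stage at which $M$ errs, with $i_0=j$ if there is none. If $i_0\ge2$, take any $v\in\mathcal C_{i_0-1}$. It is valid for $M^\star$, and $d_{\mu_v}(M,M^\star)\le r_{\ell(i_0-1)}$. By (1) and (2),

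$$R^\star_{M^\star}-R^\star_M\le R^\star_{M^\star}-R_M(\mu_v)\le4\gamma_{\ell(i_0-1)}\le8\gamma_L\omega_{i_0}.$$

The final bound also holds for $i_0=1$, since it then exceeds $1$. By (6), the first term has mean at most $8\gamma_L(\omega_j+\psi)$.

The selected node lies in $\mathcal L_j(M,s_j)$, so it is valid for $M$. The second term therefore has mean at most $3\gamma_L\omega_j$. By (4), the first two terms sum to $O(\gamma_LK)$ over all episodes.

Donsker–Varadhan gives $\mathbb E_{q_k}D_k\le\varepsilon+5\Lambda$. By Lemma 5, the third terms sum to $O(HC_{\rm cov}\Lambda)\sqrt{(1+\varepsilon)K}$. □

### B.4. Technical Lemmas

A *reference* $\bar M$ is any family $(P^\pi_{\bar M})_{\pi\in\Pi}$ of laws on trajectories with returns in $[0,1]$. It need not be an MDP. The notation of Section 2 and inequality (1) apply to references.

**Lemma 1.** *Under Assumption 1, for every reference $\bar M$ and every $T\le K$ there is a distribution $\mu$ on $\Pi$ such that:*

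*(a) $g_{\bar M}(\mu)\le3CT^{-\kappa}$;*

*(b) every $M\in\mathcal M$ with $d_\mu(M,\bar M)\le1/(12\sqrt T)$ has $g_M(\mu)\le8CT^{-\kappa}$.*

**Proof.** Put $G=CT^{1-\kappa}\ge\sqrt T$. Run the $T$-episode learner of Assumption 1 in $\bar M$, extending it arbitrarily to histories that are impossible under $\mathcal M$. Let $\tau$ be the first episode at which its cumulative $\bar M$-gap exceeds $5G$, or $T$ if there is none. Let $\bar\pi$ be optimal for $\bar M$. Define $\mu$ as $\frac1{2T}\mathbb E\sum_{t\le\tau}\delta_{\pi_t}$, with the remaining mass, at least $1/2$, placed on $\bar\pi$. Then $g_{\bar M}(\mu)\le(5G+1)/(2T)$, which proves (a).

Take $M$ as in (b), and write $h_t=d_{\pi_t}(M,\bar M)$. The definition of $\mu$ gives

$$\mathbb E_{\bar M}\sum_{t\le\tau}h_t^2\le\frac1{72},\qquad d_{\bar\pi}(M,\bar M)\le\frac1{8\sqrt T}.$$

Abort the run just before any episode that would make $\sum_th_t^2$ exceed $1/16$. Under $\bar M$, Markov's inequality shows that this has probability less than $1/4$.

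Consider the laws of this truncated run under $M$ and under $\bar M$. If the remaining budget for $\sum_th_t^2$ is $b$, the Hellinger affinity of the remaining run is at least $1-b/2$. This follows by backward induction from

$$(1-h^2/2)\big(1-(b-h^2)/2\big)\ge1-b/2 .$$

The two laws are thus within $1/4$ in Hellinger distance, and hence in total variation.

Under $M$, the cumulative $M$-gap of the truncated run exceeds $4G$ with probability at most $1/4$. Under $\bar M$, this probability is therefore at most $1/2$. So some run under $\bar M$ is not aborted and satisfies $\sum_{t\le\tau}g_M(\pi_t)\le4G$.

Put $u=R_M^\star-R^\star_{\bar M}$. Applying (1) to $\bar\pi$ gives $u\ge-1/(8\sqrt T)$. On the run just found, (1) and Cauchy–Schwarz give

$$\sum_{t\le\tau}g_{\bar M}(\pi_t)+\tau u\ \le\ \sum_{t\le\tau}\big(g_M(\pi_t)+h_t\big)\ \le\ \frac{17}4G .$$

Since $\tau u\ge-G/8$, the cumulative $\bar M$-gap is below $5G$, and so $\tau=T$. The same inequality now gives $u\le17G/(4T)$. Finally,

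$$g_M(\mu)\le u+g_{\bar M}(\mu)+d_\mu(M,\bar M)\le8G/T.\qquad\square$$

**Lemma 2.** *Under Assumption 1, there are queries $\mu_v$ satisfying (2).*

**Proof.** *A median reference.* Let $V_0\subseteq\mathcal M$ be nonempty. For $M\in V_0$, let $b_\pi(M)$ be the smallest radius of a closed $d_\pi$-ball around $M$ that contains more than half of $V_0$. For each $\pi$, let $P^\pi_{\bar M}$ be the trajectory law of a minimizer of $b_\pi$. Any two majority balls intersect, so $d_\pi(M,\bar M)\le2b_\pi(M)$.

Let $V\subseteq V_0$ have $|V|\ge\frac34|V_0|$, and let $M\in V$. At least $|V|-|V_0|/2\ge|V|/3$ members of $V$ are at $d_\pi$-distance at least $b_\pi(M)$ from $M$. Hence

$$d_\pi(M,\bar M)^2\le\frac{12}{|V|}\sum_{M'\in V}d_\pi(M,M')^2 .$$

Averaging over $\pi$ shows that, for any distribution $\sigma$ on $\Pi$,

$$\text{if $V$ has $d_\sigma$-diameter at most $2r$, then }d_\sigma(M,\bar M)\le7r\text{ for all }M\in V.\tag{9}$$

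*The queries.* We define the queries along an arbitrary path. Let $V$ be the set of models for which the current node is valid. Once $V$ is empty, later queries are arbitrary.

At the start of level $\ell$, we hold a distribution $\nu$ with $g_M(\nu)\le\gamma_{\ell-1}\le2\gamma_\ell$ for all $M\in V$. At level $1$ any $\nu$ will do, since $\gamma_0\ge1$. Write $r=r_\ell$, and note that $2^{-\ell}\le\gamma_\ell/8$.

The level consists of rounds. A round sets $V_0=V$, forms its median reference $\bar M$, and takes $\mu$ from Lemma 1 with $T=4^\ell$. It then queries

$$\sigma_w=w\mu+(1-w)\nu\qquad\text{for }w=2^{-\ell},2^{-\ell+1},\dots,1/2 .$$

If $|V|<\frac34|V_0|$ after some answer, the round fails and a new round starts.

The first query of a round has gap at most $2^{-\ell}+2\gamma_\ell\le3\gamma_\ell$ on $V$. Suppose the round survives the query $\sigma_w$. Then $V$ has $d_{\sigma_w}$-diameter at most $2r$. By (9), every $M\in V$ satisfies

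$$d_\mu(M,\bar M)\le7r/\sqrt w,\qquad d_\nu(M,\bar M)\le10r .$$

By (1) and Lemma 1(a),

$$R_M(\nu)-R_M(\mu)\le10r+\tfrac38\gamma_\ell+7r/\sqrt w .$$

If $w\le1/4$, the next query therefore satisfies

$$g_M(\sigma_{2w})=g_M(\nu)+2w\big(R_M(\nu)-R_M(\mu)\big)\le2\gamma_\ell+\tfrac3{16}\gamma_\ell+12r\le3\gamma_\ell .$$

If $w=1/2$, then $d_\mu(M,\bar M)\le10r=1/(12\sqrt T)$, and Lemma 1(b) gives $g_M(\mu)\le\gamma_\ell$ on $V$. In this case we replace $\nu$ by $\mu$ and query it for the rest of the level.

At most $1+\log|\mathcal M|/\log(4/3)\le4\beta$ rounds start with $V$ nonempty, and each uses at most $L_0$ queries. The level thus fits within its $4\beta L_0$ stages. □

**Lemma 3.** *There are offsets $Z_{v,a}\ge0$ satisfying (3).*

**Proof.** Every node has an answer of slack zero. Lists are therefore nonempty, and their sizes are nondecreasing in $j$. They also grow with $s$, so it suffices to treat $s=1/(2J)$. Draw the offsets independently from the standard exponential distribution, and fix $M$.

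At a node $v$, put $X_a=Z_{v,a}-\tilde d_v(a,M)$. Let $Y$ count the answers with $X_a\ge\max_{a'}X_{a'}-s$. For $1\le t<|\mathcal M|$, condition on the set of indices of the $t$ largest values and on all remaining values. By memorylessness, the excesses of these $t$ values over the $(t+1)$-st largest are independent, and each stochastically dominates a standard exponential. The event $Y>t$ requires all of them to be at most $s$. Hence

$$\Pr(Y>t)\le(1-e^{-s})^t .$$

The list sizes are thus dominated by a branching process whose offspring law is geometric on $\{1,2,\dots\}$ with parameter $e^{-s}$. Composing generating functions shows that generation $j-1$ is geometric with parameter $e^{-s(j-1)}\ge e^{-1/2}$. It follows that

$$\Pr\big(|\mathcal L_J(M,s)|>2\beta\big)\le4^{-\beta}<\frac1{2|\mathcal M|},\qquad\mathbb E\sum_j|\mathcal L_j(M,s)|\le2J .$$

Whether $v$ is listed is independent of the offsets at $v$. So the probability that some listed node has an offset above $z-1$ is at most $2J|\mathcal M|e^{1-z}\le1/(2|\mathcal M|)$.

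Suppose no listed node has such an offset. The smallest score at any node is at most $0$, since $M$ is itself a possible answer. At a listed node, an answer of slack at most $s$ then has $\tilde d_v(a,M)\le Z_{v,a}+s\le z$. This is the validity condition.

A union bound over $M$ leaves positive probability that all requirements hold. □

**Lemma 4.** *Let ${\rm Lik}_k(M)=\prod_{t<k}P_M^{\pi_t}(o_t)$. For any agent:*

*(a) for each fixed $M^\star$, with probability at least $1-1/K$, ${\rm Lik}_k(M)e^{D_k(M)}\le e^{2\Lambda}{\rm Lik}_k(M^\star)$ for all $k$ and $M$;*

*(b) for $M^\star\sim p$, with probability at least $1-3/K$, $\mathbb E_{M\sim p_k}e^{D_k(M)}\le e^{5\Lambda}$ for all $k$.*

**Proof.** Given $M^\star$, the past and $q_t$, the variable $\big(P_M^{\pi_t}(o_t)/P_{M^\star}^{\pi_t}(o_t)\big)^{1/2}$ has mean $1-d_{\bar\mu_t}(M,M^\star)^2/2$. Hence

$$\big({\rm Lik}_k(M)\,e^{D_k(M)}/{\rm Lik}_k(M^\star)\big)^{1/2}$$

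is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound over $M$ give (a).

Moreover, $p(M^\star)\ge e^{-\Lambda}$ with probability at least $1-1/K$. Combining this with (a) and

$$p_k(M)\le\frac{p(M)\,{\rm Lik}_k(M)}{p(M^\star)\,{\rm Lik}_k(M^\star)}$$

gives (b), with room in the constants that is used in Appendix A.1. □

**Lemma 5.** *Consider joint laws of pairs $(M,\pi)$ for $k=1,\dots,T$. Suppose the $k$-th law has $\pi$-marginal $\bar\mu_k$ and satisfies $\mathbb E_kD_k(M)\le B$. Then*

$$\sum_{k\le T}\mathbb E_k|R_M(\pi)-R_{M^\star}(\pi)|\le2H\sqrt{TC_{\rm cov}(C_{\rm cov}+2B)\log(1+T)} .$$

**Proof.** Let $e_{M,h}(\xi)$ be the Hellinger distance between the laws of the reward and next state at $(h,\xi)$ under $M$ and $M^\star$. Coupling the two trajectories step by step gives

$$|R_M(\pi)-R_{M^\star}(\pi)|\le\sum_h\sum_\xi\rho_h^{M^\star,\pi}(\xi)\,e_{M,h}(\xi).$$

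Fix $h$, and abbreviate these quantities to $\rho^\pi$ and $e_M$. Consider the hybrid law that draws $\xi$ from $\rho^\pi$ and then transitions as in $M$. Its Hellinger distance from the step-$h$ law under $M^\star$ is $(\sum_\xi\rho^\pi e_M^2)^{1/2}$. By data processing, both of these laws are within $d_\pi(M,M^\star)$ of the step-$h$ law under $M$. Therefore

$$\sum_\xi\rho^\pi e_M^2\le4\,d_\pi(M,M^\star)^2 .$$

Put $c(\xi)=\max_\pi\rho^\pi(\xi)$ and $n_k=c+\sum_{t<k}\rho^{\bar\mu_t}$, discarding pairs with $c(\xi)=0$. Then $\mathbb E_k\sum_\xi n_ke_M^2\le2C_{\rm cov}+4B$. By Cauchy–Schwarz and $(\rho^\pi)^2\le c\rho^\pi$,

$$\mathbb E_k\sum_\xi\rho^\pi e_M\le\Big(\sum_\xi\frac{c\,\rho^{\bar\mu_k}}{n_k}\Big)^{1/2}\big(2C_{\rm cov}+4B\big)^{1/2}.$$

Since $u\le2\log(1+u)$ on $[0,1]$, for each $\xi$ we have

$$\sum_{k\le T}\frac{\rho^{\bar\mu_k}}{n_k}\le2\log\frac{n_{T+1}}{n_1}\le2\log(1+T).$$

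Applying Cauchy–Schwarz over $k$ and summing over $h$ completes the proof. □
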